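# A saddle point can trap the stochastic approximation EM algorithm coupled with MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn and Lavielle (2004) proved that SAEM coupled with MCMC approaches the stationary points of the likelihood, and stated that an excitation condition rules out saddle points. We construct an analytic model with a countable latent space, and uniformly ergodic samplers satisfying this condition, for which the algorithm converges to a nondegenerate saddle point with positive probability. This holds from every starting point, for all steps $k^{-a}$ with $1/2<a<1$. The transition probabilities are Lipschitz in the parameter, and the kernels are Lipschitz in total variation up to a squared logarithm. The eigenvalues of the EM rate matrix at the limit can be any positive numbers with mean less than one. This threshold is sharp: for the same steps, bounded statistics, and uniformly ergodic kernels that are Hölder in total variation, equilibria where the mean exceeds one are avoided. The latent space must also be infinite: on a finite space with Lipschitz kernels, we prove that the excitation condition excludes all linearly unstable equilibria.

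**Mathematics Subject Classification.** 62L20, 62F10, 65C40.

*Keywords and phrases.* SAEM algorithm, MCMC algorithm, saddle points, avoidance of traps, stabilization by rotation.

## 1. Introduction

The likelihood of a latent variable model often has saddle points, and simulation noise is expected to keep stochastic versions of EM away from them. For the SAEM algorithm with exact simulation, this was established by Delyon, Lavielle and Moulines [7]. Kuhn and Lavielle [9] replaced exact simulation by a Markov transition and proved convergence to the set of stationary points. In a remark following their theorem, they state that traps are still avoided if the conditional second moment of the simulated statistic is nondegenerate. Their result has since been quoted as convergence to a local maximum, see [8, 11].

The general theory of traps is due to Pemantle [12] and to Brandière and Duflo [5], with corrections and extensions by Raimond and Tarrès [14]. It requires a martingale noise that excites an unstable direction. With Markovian noise, the martingale comes from a Poisson equation [4], and its excitation must be checked separately, as Benaïm, Raimond and Schapira [3] do for reinforced walks. The condition of [9] does not provide it: each simulated statistic may have a nondegenerate variance while their sums telescope.

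Qiu *et al.* [13] dispense with excitation for almost every initial point, but need update maps that are smooth in the parameter for a fixed random seed. This fails for the samplers on discrete spaces considered here. Li and Hu [10] give a counterexample to avoidance for a nonsmooth objective. In our example the objective is analytic, and the trap is created by the sampler.

Our main result is that a sampler which leaves the correct conditional law invariant, and mixes perfectly in two steps, can turn a saddle point into an attractor. Its dependence on the parameter makes the iterates rotate around the saddle, so that stability is decided by the *mean* eigenvalue of the EM rate matrix instead of the largest one. The underlying linear algebra is the stabilization by rotation of Crauel, Damm and Ilchmann [6], a deterministic form of the stabilization by noise of Arnold, Crauel and Wihstutz [2]. Telescoping noise is a known variance reduction device, see for instance [15]. The new point is to produce the rotation with kernels that preserve their targets exactly.

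We then prove two avoidance theorems which delimit the example. One shows that the threshold on the mean eigenvalue is sharp. The other proves the statement of [9] for linearly unstable equilibria on finite latent spaces. Both hold from every initial state, and neither assumes a positive asymptotic variance.

## 2. The algorithm and its equilibria

### 2.1. The MCMC-SAEM algorithm

The observation is fixed. The latent variable $z$ belongs to a Borel subset $\mathcal E$ of a Euclidean space, with a finite reference measure $\mu$, and the complete likelihood is
$$\exp\{-\psi(\theta)+\langle S(z),\phi(\theta)\rangle\}.$$
Let $l(\theta)$ be the observed log-likelihood and $p_\theta$ the conditional law of $z$. Given $(s_0,z_0)$ and kernels $\Pi_\theta$, the algorithm is
$$\theta_k=\widehat\theta(s_{k-1}),\qquad z_k\sim\Pi_{\theta_k}(z_{k-1},\cdot),\qquad s_k=s_{k-1}+\gamma_k(S(z_k)-s_{k-1}).\tag{1}$$
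Its natural filtration is $(\mathcal F_k)$. We use the following assumptions.

- **(M)** The parameter set $\Theta$ is open, and $\phi,\psi$ are $C^2$. The statistic $S$ is bounded, with values in an open convex set $\mathcal S\subset\mathbb R^m$. The map $\widehat\theta:\mathcal S\to\Theta$ is $C^1$, and $\widehat\theta(s)$ maximizes $-\psi+\langle s,\phi\rangle$.
- **(G)** The steps $\gamma_k\in(0,1]$ are nonincreasing, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. With $\kappa_k=\gamma_{k+1}^{-1}-\gamma_k^{-1}$, the number $\kappa=\limsup\kappa_k$ is finite.
- **(K1)** The kernels are measurable in $(\theta,z)$, $p_\theta\Pi_\theta=p_\theta$, and $\sup_{\theta,z}\|\Pi_\theta^n(z,\cdot)-p_\theta\|_{TV}$ tends to zero geometrically.

Thus $\kappa=0$ for $\gamma_k=k^{-a}$ with $1/2<a<1$, and $\kappa=1/c$ for $\gamma_k=\min(1,c/k)$. We consider two regularity conditions, each required on compact subsets of $\Theta$.

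- **(K2)** The set $\mathcal E$ is finite or countable, $\mu$ charges all its points, and $\sup_{z,z'}|\Pi_\theta(z,z')-\Pi_{\theta'}(z,z')|\le L|\theta-\theta'|$.
- **(K3)** For some fixed $\alpha\in(0,1]$, $\sup_z\|\Pi_\theta(z,\cdot)-\Pi_{\theta'}(z,\cdot)\|_{TV}\le L|\theta-\theta'|^\alpha$.

Condition **(K2)** is assumption (SAEM3')2 of [9], with $\Pi_\theta(z,z')$ read as the probability of moving from $z$ to $z'$. On an infinite space it is weaker than Lipschitz continuity in total variation. Hölder conditions such as **(K3)** are standard in the convergence theory, see [1].

### 2.2. Equilibria and the excitation condition

Write $P_s=\Pi_{\widehat\theta(s)}$, and let $\pi_s$ denote both $p_{\widehat\theta(s)}$ and its density. The EM map on statistics is $T(s)=\pi_s(S)$, and the mean field is $h(s)=T(s)-s$.

The map $\phi\circ\widehat\theta$ is the gradient of the convex function $s\mapsto\max_\theta\{-\psi(\theta)+\langle s,\phi(\theta)\rangle\}$. Its Jacobian $B(s)$ is therefore symmetric and nonnegative, and
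$$\nabla_s\log\pi_s(z)=B(s)(S(z)-T(s)).\tag{2}$$
At an equilibrium $s^\star=T(s^\star)$, set
$$B=B(s^\star),\qquad \Gamma=\operatorname{Cov}_{\pi_{s^\star}}(S),\qquad M=DT(s^\star)=\Gamma B.$$
We call $M$ the EM rate matrix. Its eigenvalues are nonnegative, and $s^\star$ is *linearly unstable* if one of them exceeds $1$. The condition proposed in [9] is:

- **(E)** Almost surely on $\{s_k\to s^\star\}$,
$$\liminf_k\lambda_{\min}\big(E[(S(z_{k+1})-s^\star)(S(z_{k+1})-s^\star)^t\mid\mathcal F_k]\big)>0.$$

## 3. Convergence and non-convergence results

**Theorem 1.** *Let $m\ge2$, let $\lambda_1,\dots,\lambda_m>0$ have mean $\bar\lambda<1$, and let $0<\kappa_0<1-\bar\lambda$. There are a model with $\Theta=\mathcal S=\mathbb R^m$, $\widehat\theta(s)=s$, an analytic likelihood and a countable compact set $\mathcal E$, and kernels $\Pi_\theta$, with the following properties.*

1. *The point $s^\star=0$ is an equilibrium. The eigenvalues of $M$ are the $\lambda_i$, and those of $\nabla^2l(0)$ are the $\lambda_i(\lambda_i-1)$.*
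2. *Assumptions* **(M)**, **(K1)**, **(K2)** *and* **(E)** *hold. Moreover $\Pi_\theta^2(z,\cdot)=p_\theta$, and for $0<|\theta-\theta'|\le1/2$,*
$$\sup_z\|\Pi_\theta(z,\cdot)-\Pi_{\theta'}(z,\cdot)\|_{TV}\le L|\theta-\theta'|\log^2\frac1{|\theta-\theta'|}.\tag{3}$$
3. *For all steps satisfying* **(G)** *with $\kappa<\kappa_0$, and every initial state, $\theta_k=O(\gamma_k)$ with positive probability.*

Taking $(\lambda_1,\lambda_2)=(3/2,1/4)$ gives convergence to a nondegenerate saddle point. One can also take $m-1$ of the $\lambda_i$ larger than $1$, so that the likelihood increases in all principal directions but one.

**Theorem 2.** *Assume* **(M)**, **(G)**, **(K1)** *and* **(K3)**, *with $\kappa<\alpha$. If $s^\star$ is an equilibrium with $\operatorname{tr}M>m$, then $P(s_k\to s^\star)=0$ for every initial state.*

**Theorem 3.** *Assume* **(M)**, **(G)**, **(K1)** *and* **(K2)**, *with $\mathcal E$ finite. If $s^\star$ is linearly unstable and $\Gamma$ is positive definite, then $P(s_k\to s^\star)=0$ for every initial state.*

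Remarks:

- Let $\gamma_k=k^{-a}$ with $1/2<a<1$. Among models and kernels satisfying **(M)**, **(K1)** and **(K3)** with $m\ge2$, a positive spectrum with $\bar\lambda\ne1$ can occur at a limit of positive probability if and only if $\bar\lambda<1$. Theorem 2 also excludes linearly unstable limits when $m=1$.
- In Theorem 3, **(E)** can replace the assumption on $\Gamma$. Indeed, if convergence has positive probability, **(E)** forces the vectors $S(z)-s^\star$ to span $\mathbb R^m$.
- With the reading of (SAEM3')2 given above, the example satisfies all the assumptions of Theorem 1 of [9]. If that condition is read as Lipschitz continuity in total variation, the example misses it by the logarithmic factor in (3).
- The sampler is built for the purpose, and we make no claim that usual Metropolis–Hastings samplers are trapped. On infinite spaces, we leave open the case $\bar\lambda=1$, the steps $1/k$, and the case $\bar\lambda<1$ for kernels that are exactly Lipschitz in total variation.

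## 4. The example

This section proves Theorem 1.

### 4.1. The model

Choose a symmetric matrix $B$ with eigenvalues $\lambda_i$ and all diagonal entries equal to $\bar\lambda$. This is possible by induction on the dimension, since a quadratic form of trace zero vanishes on some unit vector.

For $t\in\mathbb T=\mathbb R/\mathbb Z$, let $c(t)\in\mathbb R^m$ consist of the first $m$ terms of
$$\cos2\pi t,\ \sin2\pi t,\ \cos6\pi t,\ \sin6\pi t,\ \cos10\pi t,\ \sin10\pi t,\ \dots$$
Then $c(t+\frac12)=-c(t)$ and $|c(t)|\ge1$. Let $\mathbb D$ be the set of dyadic points of $\mathbb T$, and let $U_N$ be the uniform law on $\{i/N\}$. Fix $n_0$ with $2^{n_0}>2m$, and define probabilities on $\mathbb D$ by
$$\nu=\sum_{n\ge n_0}2^{n_0-n-1}U_{2^n},\qquad \nu_\theta(x)\propto\nu(x)e^{\langle B\theta,c(x)\rangle}.$$
Under $\nu$, the vector $c$ has mean zero and covariance $I/2$. We have $\nu_\theta(x+\frac12)=\nu_{-\theta}(x)$, and $\nu(i/N)\ge N^{-2}$ for every power of two $N\ge2^{n_0}$. Put $\varpi(j)=1/(j(j+1))$ for integers $j\ge1$.

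The latent variable is $z=(a,b,j)\in\mathbb D^2\times\{1,2,\dots\}$. We identify this set with the compact set $\{0\}\cup\{1/i:i\ge1\}$ through any bijection. Let
$$S(z)=c(b)-c(a).$$
The prior of $z$ is proportional to $\nu(a)\nu(b)\varpi(j)e^{\langle BS(z),S(z)\rangle/2}$, and the observation is
$$y=\theta-S(z)+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,B^{-1})\text{ independent of }z.$$
We observe $y=0$. The complete likelihood then has the form of Section 2.1, with $\mu$ proportional to $\nu\otimes\nu\otimes\varpi$, $\phi(\theta)=B\theta$ and $\psi(\theta)=\langle B\theta,\theta\rangle/2$. Hence $\widehat\theta(s)=s$ and
$$p_\theta=\nu_{-\theta}\otimes\nu_\theta\otimes\varpi,\qquad l(\theta)=\text{const}-\tfrac12\langle B\theta,\theta\rangle+2\log\sum_x\nu(x)e^{\langle B\theta,c(x)\rangle}.$$
At the origin, $\Gamma=I$, $M=B$ and $\nabla^2l=B^2-B$. This proves assertion 1 and **(M)**.

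We now prepare the rotation. Let $\theta^\flat$ be the projection of $\theta$ on the first $2\lfloor m/2\rfloor$ coordinates, and let $g(\theta)=\lfloor m/2\rfloor^{1/2}|\theta^\flat|$. Then $\nabla g(c(t))=c(t)^\flat$. The matrix
$$J=\int_0^1c'(t)\,\nabla g(c(t))^t\,dt$$
is block diagonal, with blocks $(2i-1)\pi\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and a final zero if $m$ is odd. Its eigenvalues are simple and have real part zero. Each of its unit eigenvectors $v$ satisfies $v^*Bv=\bar\lambda$.

By first-order perturbation of simple eigenvalues, the real parts of the eigenvalues of $B-KJ$ tend to $\bar\lambda$ as $K\to\infty$. We fix $K$ such that
$$B-KJ-(1-\kappa_0)I\quad\text{has only eigenvalues with negative real part.}\tag{4}$$

### 4.2. The sampler

At $\theta=0$ the sampler will set $a_{k+1}=b_k$, so that the statistics telescope. For small $\theta\ne0$, it must transport the law $\nu_\theta$ of $b_k$ to the law $\nu_{-\theta}$ of $a_{k+1}$. We do this by short jumps, and add a circulation of size $Kg(\theta)$ around $\mathbb T$.

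Let $\sigma_\theta=\nu_\theta-\nu_{-\theta}$ and
$$\Phi_\theta(t)=\nu_\theta([t-\tfrac12,t))-\tfrac12+Kg(\theta).$$
For a power of two $N\ge2^{n_0}$, put $t_i=i/N$. Define an antisymmetric function $\Psi^N_\theta$ on $\mathbb D^2$ by
$$\Psi^N_\theta(t_{i-1},t_i)=\Phi_\theta(t_i),\qquad \Psi^N_\theta(x,t_i)=\sigma_\theta(x)\quad\text{for }t_i<x<t_{i+1},$$
with value zero on all pairs not so determined. Since $\Phi_\theta(t_{i+1})-\Phi_\theta(t_i)=\sigma_\theta([t_i,t_{i+1}))$, we have $\sum_{x'}\Psi^N_\theta(x,x')=\sigma_\theta(x)$ for every $x$. Set
$$G^N_\theta(x,x')=\Psi^N_\theta(x,x')^+\quad(x'\ne x),\qquad G^N_\theta(x,x)=-\sum_{x'}\Psi^N_\theta(x',x)^+.$$
Row $x$ of $G^N_\theta$ sums to $\sigma_\theta(x)$, each column sums to zero, and $G^N_0=0$. Using $\nu(t_i)\ge N^{-2}$, we obtain for $|\theta|,|\theta'|\le1$
$$\sum_{x'}|G^N_\theta(x,x')-G^N_{\theta'}(x,x')|\le CN^2\nu(x)|\theta-\theta'|.\tag{5}$$

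We use values of $N$ of order $A\log(1/|\theta|)$, where the constant $A$ will be chosen in Section 4.3. For small $r>0$, let
$$\omega_N(r)=\Big(1-\Big|\log_2\frac N{A\log(1/r)}\Big|\Big)^+.$$
These weights sum to one over the powers of two, and $|\omega_N'(r)|\le2/(r\log(1/r))$ almost everywhere. Define
$$R_\theta(x;x',j)=\frac1{\nu_\theta(x)}\Big[\nu_{-\theta}(x)\varpi(j)\mathbf 1_{x'=x}+\sum_N\omega_N(|\theta|)\frac{\mathbf 1_{j\le N^2}}{N^2}G^N_\theta(x,x')\Big],\tag{6}$$
the sum being zero at $\theta=0$.

The sum can be negative only if $x'=x$ and $j\le4A^2\log^2(1/|\theta|)$. By (5) it is then at least $-C\nu(x)|\theta|$. Hence $R_\theta\ge0$ on a ball $|\theta|\le r_0$, with $r_0$ depending on $A$. The row and column sums of $G^N_\theta$ give
$$\sum_{x',j}R_\theta(x;x',j)=1,\qquad\sum_x\nu_\theta(x)R_\theta(x;x',j)=\nu_{-\theta}(x')\varpi(j).\tag{7}$$
With $\epsilon(\theta)=\min(1,|\theta|^2/r_0^2)$, the sampler is
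$$\Pi_\theta\big((a,b,j),(a',b',j')\big)=\nu_\theta(b')\big[(1-\epsilon(\theta))R_\theta(b;a',j')+\epsilon(\theta)\nu_{-\theta}(a')\varpi(j')\big].$$
We call a use of the second term a *restart*.

Let us check assertion 2. A transition depends on the current state only through $b$, and it draws $b'$ from $\nu_\theta$. By (7), $\Pi_\theta^2(z,\cdot)=p_\theta$, which gives **(K1)**. Since $b'$ is independent of $a'$, the matrix in **(E)** dominates $\operatorname{Cov}_{\nu_{s_k}}(c)$, which tends to $I/2$ when $s_k\to0$.

By (5) and the bound on $\omega_N'$, the map $\theta\mapsto\omega_N(|\theta|)G^N_\theta(x,\cdot)/\nu_\theta(x)$ has Lipschitz constant $O(N^2)$ in $\ell^1$, uniformly in $x$. Near any $\theta\ne0$, at most three values of $N$ contribute to (6). The factor $N^{-2}$ therefore gives **(K2)**. Summing over $j$ gives a local Lipschitz constant $O(\log^2(1/|\theta|))$ in total variation near the origin, and a bounded one elsewhere. Integration along a segment gives (3).

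### 4.3. Convergence to the saddle point

Write $z_k=(a_k,b_k,j_k)$ and set
$$\zeta_k=s_k/\gamma_k-c(b_k),\qquad d_k=c(a_{k+1})-c(b_k),\qquad N_k=A\log(1/\gamma_k).$$
The variable $\zeta_k$ is measurable with respect to $\mathcal G_k=\sigma(\mathcal F_{k-1},a_k)$. Given $\mathcal G_k$, the law of $b_k$ is $\nu_{s_{k-1}}$. The identity $(1-\gamma_{k+1})\gamma_k/\gamma_{k+1}=1-\gamma_k(1-\kappa_k)$ turns (1) into
$$\zeta_{k+1}=\zeta_k-\gamma_k(1-\kappa_k)(\zeta_k+c(b_k))-d_k.\tag{8}$$
Define
$$u(t)=\sum_{x\in[t-1/2,t)}\nu(x)c(x),\qquad F(\zeta)=\int_0^1c'(t)\big[\langle B(\zeta+c(t)),u(t)\rangle+Kg(\zeta+c(t))\big]dt.$$
The next lemma is proved in the appendix.

**Lemma 1.** *Suppress the restarts in the ball $|\theta|<r_0$. For large $k$, uniformly on $\{|\zeta_k|\le1/2\}$, we have $E[c(b_k)\mid\mathcal G_k]=O(\gamma_k)$ and*
$$|d_k|\le C/N_k,\qquad E[|d_k|\mid\mathcal G_k]\le C\gamma_k,\qquad E[d_k\mid\mathcal G_k]=\gamma_k(F(\zeta_k)+o(1)).$$
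*The constant $C$ does not depend on $A$.*

*Step 1: the drift points inward.* At $\zeta=0$, the integrand of $F$ changes sign under $t\mapsto t+\frac12$, so $F(0)=0$. Moreover
$$\int_0^1c'(t)u(t)^t\,dt=\sum_x\nu(x)\big(c(x+\tfrac12)-c(x)\big)c(x)^t=-I.$$
The function $F$ is smooth near zero, and thus $DF(0)=-B+KJ$. By (4) and Lyapunov's theorem, there are a scalar product $(\cdot,\cdot)$, with norm $\|\cdot\|$, and constants $\delta,\rho>0$ such that
$$\big(\zeta,-(1-\kappa_k)\zeta-F(\zeta)\big)\le-\delta\|\zeta\|^2\qquad\text{if }\|\zeta\|\le\rho\text{ and }\kappa_k\le\kappa_0.$$
We take $\rho$ small enough that $\|\zeta\|\le\rho$ implies $|\zeta|\le1/2$.

*Step 2: confinement.* Suppress the restarts as in Lemma 1. Let $V_k=\|\zeta_k\|^2$ and $D_k=V_{k+1}-V_k$. For large $k$, (8) and Lemma 1 give $|D_k|\le C/N_k$ whenever $V_k\le\rho^2$. If also $V_k\ge\rho^2/4$, then
$$E[D_k\mid\mathcal G_k]\le-\delta\rho^2\gamma_k/4,\qquad E[D_k^2\mid\mathcal G_k]\le C\gamma_k/N_k.$$
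Use $e^x\le1+x+x^2$ for $|x|\le1$, and $N_k\ge N_i$ for $k\ge i$. There is then $\eta>0$, independent of $A$, such that for large $i$ the process $(e^{\eta N_iV_k})_{k\ge i}$, stopped when $V_k$ leaves $[\rho^2/4,\rho^2]$, is a supermartingale.

Starting from $V_i\in[\rho^2/4,\rho^2/2]$, the probability of leaving this interval upward is therefore at most
$$e^{-\eta N_i\rho^2/2}=\gamma_i^{\eta A\rho^2/2}.$$
We now fix $A=4/(\eta\rho^2)$, so that this bound is $\gamma_i^2$.

Start the algorithm at a large time $n$ from any state with $\|\zeta_n\|\le\rho/4$. An exit from the ball of radius $\rho$ requires such an upward passage, beginning at some time $i>n$. Before the exit, the true algorithm makes a restart at time $i$ with probability $O(\gamma_i^2)$. Hence, for the true algorithm,
$$P(\|\zeta_k\|\le\rho\text{ for all }k\ge n)\ge1-C'\sum_{i\ge n}\gamma_i^2.\tag{9}$$
On this event $s_k=O(\gamma_k)$, and so $\theta_k=O(\gamma_k)$.

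*Step 3: access to the trap.* It remains to reach $\|\zeta_n\|\le\rho/4$ with positive probability at arbitrarily large times $n$.

The closure of the group generated by $S(\mathcal E)$ contains the connected set $c(\mathbb T)-c(\mathbb T)$, which contains zero and spans $\mathbb R^m$. This closed group is therefore $\mathbb R^m$. Since $S(\mathcal E)$ is symmetric, there are states $z^1,\dots,z^q$ with $\|\sum_iS(z^i)-c(0)\|<\rho/8$. Choosing $q$ minimal makes all nonempty partial sums nonzero.

At any given time, $s_k\ne0$ with positive probability, because $b_k$ is drawn independently of $a_k$ from a law of full support. Whenever $s_k\ne0$, restarts give every next state a positive probability.

Starting at a large time with $s_k\ne0$, prescribe a long run of states with $S=0$. As $\kappa<1$, this makes $s_k/\gamma_k$ arbitrarily small but nonzero. Then prescribe $z^1,\dots,z^q,(0,0,1)$. During these steps $s_k/\gamma_k$ is close to the partial sums, hence nonzero, and at the end $\|\zeta_n\|\le\rho/4$. Together with (9), this proves Theorem 1. □

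## 5. Proofs of the avoidance results

### 5.1. Proof of Theorem 2

The argument is a stochastic form of Liouville's formula for the growth of volume. We first note that, for bounded measurable $\varphi$ and any initial state,
$$\frac{\sum_{j\le n}\gamma_j\varphi(z_j)}{\sum_{j\le n}\gamma_j}\to\pi_{s^\star}(\varphi)\quad\text{a.s. on }\{s_j\to s^\star\}.\tag{10}$$
Indeed, by **(K1)**, $\varphi-\pi_{s^\star}(\varphi)=v-P_{s^\star}v$ with $v$ bounded. Its value at $z_j$ is
$$[v(z_j)-P_{s_{j-1}}v(z_{j-1})]+(P_{s_{j-1}}-P_{s^\star})v(z_{j-1})+[P_{s^\star}v(z_{j-1})-P_{s^\star}v(z_j)].$$
With weights $\gamma_j$, the first terms form a convergent martingale and the third have bounded sums. The second terms tend to zero. This proves (10).

Let $\mathsf m(ds,dz)=\pi_s(z)\,ds\,\mu(dz)$ on $\mathcal S\times\mathcal E$. Take $\gamma<1$ and $\varphi\ge0$, and write $s'=(1-\gamma)s+\gamma S(z')$. Invariance of $\pi_s$, followed by the change of variable $s\mapsto s'$ at fixed $z'$, gives
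$$\int\mathsf m(ds,dz)\,P_s(z,dz')\,(1-\gamma)^m\frac{\pi_{s'}(z')}{\pi_s(z')}\varphi(s',z')\le\int\varphi\,d\mathsf m.$$
Fix $k$ with $\gamma_k<1$, and a small ball $U$ centred at $s^\star$. Let $E_{k,s,z}$ refer to the algorithm started from $(s,z)$ at time $k$. By iteration,
$$\int E_{k,s,z}[Z_n\mathbf 1_U(s_n)]\,\mathsf m(ds,dz)\le\operatorname{Leb}(U),\qquad Z_n=\prod_{j=k+1}^n(1-\gamma_j)^m\frac{\pi_{s_j}(z_j)}{\pi_{s_{j-1}}(z_j)}.$$
On $\{s_j\to s^\star\}$, (2) shows that the logarithm of the $j$th factor is
$$\gamma_j\big(\langle B(S(z_j)-s^\star),S(z_j)-s^\star\rangle-m+o(1)\big).$$
The mean of the quadratic term under $\pi_{s^\star}$ is $\operatorname{tr}M>m$, so $Z_n\to\infty$ by (10). By Fatou's lemma, $P_{k,s,z}(s_j\to s^\star)=0$ for $\mathsf m$-almost every $(s,z)$. Hence there is a $\mu$-null set $\mathcal E_0$ such that, for $z\notin\mathcal E_0$ and all such $k$, this probability vanishes for almost every $s$.

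Suppose that from $(k,s,z)$ the algorithm stays in $U$ and converges to $s^\star$ with positive probability. Couple it maximally, step by step, with a copy started from $(k,s',z)$. As long as the latent states agree, the statistics differ by $(s'-s)\prod_{i=k+1}^j(1-\gamma_i)$. For $\kappa<\kappa'<\alpha$, the product is $O(j^{-1/\kappa'})$, so its $\alpha$th power is summable.

By **(K3)**, the latent states separate before the first copy leaves $U$ with probability $O(|s-s'|^\alpha)$. Convergence thus has positive probability for all $s'$ near $s$, which forces $z\in\mathcal E_0$.

By the Markov property, almost surely on $\{s_j\to s^\star\}$ we have $z_k\in\mathcal E_0$ for all large $k$. Applying (10) to $\mathbf 1_{\mathcal E_0}$ shows that this event has probability zero. □

### 5.2. Proof of Theorem 3

Translate the statistic so that $s^\star=0$, and suppose that $P(s_k\to0)>0$. We shall find two states, both trapped with probability close to one, whose difference points in an unstable direction. Lemma 2 below forbids this. Lemmas 2 and 3 are proved in the appendix.

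For a state $\xi=(k,s,z)$, put
$$q(\xi)=E_\xi\big[\min(1,\sup_{j\ge k}|s_j|)\big].$$
Along the algorithm, $q$ is a nonnegative supermartingale. It tends to zero almost surely on $\{s_k\to0\}$, by dominated convergence for conditional expectations. Call a deterministic sequence of states $(\xi_n)$ *trapped* if its times tend to infinity and $q(\xi_n)\to0$. Under our supposition, trapped sequences exist.

The matrix $M$ is self-adjoint for the norm $\|x\|^2=\langle\Gamma^{-1}x,x\rangle$. Write $x=x^++x^-$ according to the eigenvalues $>1$ and $\le1$, and let $\mathcal K=\{x:\|x^-\|\le\|x^+\|\}$.

**Lemma 2.** *There are $R,\rho>0$ such that, for large $k$, if $s'-s\in\mathcal K$ and $\|s'-s\|\ge R\gamma_k$, then $q(k,s,z)+q(k,s',z')\ge\rho/2$ for all $z,z'$.*

We use the classical device of viewing the environment from the current position. Fix $o\in\mathcal E$. The *environment* $e(k,s)=(r,Q)$ consists of the functions of $x\in\mathbb R^m$
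$$r(x;z,z')=\gamma_k^{-1}P_{s+\gamma_kx}(z,z'),\qquad Q(x)=\inf_{x'}\{q(k,s+\gamma_kx',o)+|x-x'|\}.$$
In this definition only, $P_s$ is extended outside a small ball around zero by projection on the ball, and $q=1$ outside $\mathcal S$.

These functions are nonnegative and have a common Lipschitz constant. Allowing each of them to be identically $+\infty$ gives a compact metrizable space for pointwise convergence. The translate $e[x]=(r(x+\cdot),Q(x+\cdot))$ is continuous in $(e,x)$.

Let $W(k,\tau)=\{j\ge k:\gamma_k+\dots+\gamma_j\le\tau\}$. By **(G)**, $e^{-C\tau}\le\gamma_j/\gamma_k\le1$ on this window. For a state $\xi$ with time $k$, define
$$O_\tau(\xi,\mathcal N)=E_\xi\sum_{j\in W(k,\tau)}\gamma_j\mathbf 1\{z_j=o,\ e(j,s_j)\in\mathcal N\}.$$
Let $\Lambda$ be the set of environments $e$ such that, for every neighbourhood $\mathcal N$ of $e$, some trapped sequence satisfies $\inf_nO_1(\xi_n,\mathcal N)>0$.

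A transition $(z,z')$ is *regular* if $P_0(z,z')>0$. The *displacement* of a path $w=(z^0,\dots,z^\ell)$ is $d(w)=\sum_{i=1}^\ell S(z^i)$. A *loop* is a path from $o$ to $o$.

**Lemma 3.**

1. *The set $\Lambda$ is nonempty and compact. Each of its elements is a limit of $e(k_n,s^{(n)})$ for some trapped sequence $(k_n,s^{(n)},o)$. In particular $Q(0)=0$, and $r\equiv\infty$ on regular transitions.*
2. *Let $w,w'$ be loops of equal length. Suppose that all their transitions are regular, except possibly one transition $(z,z')$ of $w$, which is preceded by displacement $a$. If $e=(r,Q)\in\Lambda$ and $r(a;z,z')>0$, then $e[d(w)-d(w')]\in\Lambda$.*

Choose $e=(r,Q)\in\Lambda$ for which the set $\mathcal I$ of transitions with $r\equiv\infty$ is maximal. Fix a sequence $(k_n,s^{(n)})$ for it as in Lemma 3.

Take $n_1$ such that $P_0^n$ has positive entries for all $n\ge n_1$. For each $z$, choose regular paths of length $n_1$ from $o$ to $z$ and from $z$ to $o$. Let $a(z)$ be the displacement of the first, and let $w_z$ be their concatenation. Let $w_{zz'}$ follow the chosen path to $z$, jump to $z'$, and follow the chosen path back to $o$. Fix a regular loop $w^\circ$ of length $2n_1+1$, and put $d_{zz'}=d(w_{zz'})-d(w^\circ)$.

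Let $H$ be the set of nonnegative integer combinations of the $d_{zz'}$ with $(z,z')\in\mathcal I$ and of all the differences $d(w_z)-d(w_{z'})$. Let $G=H-H$ and $V=\operatorname{span}H$. With $\beta=d(w^\circ)-d(w_o)$, we have for every pair
$$d_{zz'}\equiv a(z)+S(z')-\beta-a(z')\pmod G.\tag{11}$$
Let $\mathbb A$ be the group generated by $S(\mathcal E)$, and let $Y=\{x\in\mathbb A:e[x]\in\Lambda\}$. Then $0\in Y$, and $Y+H\subset Y$ by Lemma 3.

*Step 1: $Y$ is bounded modulo $\tilde V=V+\ker B$.* Consider the compact set of environments in $\Lambda$ whose rates are infinite on $\mathcal I$. By maximality, their other rates at $x=0$ are finite, hence uniformly bounded. So $r(x;z,z')$ is bounded for $x\in Y$ and $(z,z')\notin\mathcal I$.

Averaging (11) against $\pi_s(z)P_s(z,z')$ gives
$$T(s)-\beta\equiv\sum_{(z,z')\notin\mathcal I}\pi_s(z)P_s(z,z')\,d_{zz'}\pmod V.$$
Take the difference of these identities at $s^{(n)}+\gamma_{k_n}x$ and $s^{(n)}$, divide by $\gamma_{k_n}$, and let $n\to\infty$:
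$$Mx\equiv\sum_{(z,z')\notin\mathcal I}\pi_0(z)\big(r(x;z,z')-r(0;z,z')\big)d_{zz'}\pmod V.$$
Thus $MY$ is bounded modulo $V$. Since $H\subset Y$ is closed under addition, $MV\subset V$.

As $\mathbb R^m=\operatorname{Im}M\oplus\ker B$, the map induced by $M$ on $\mathbb R^m/\tilde V$ is onto, hence invertible. This proves the claim.

Choose a complement of $\tilde V$ that is orthogonal to it for the form $B$, and write $x^\perp$ for the component of $x$ in this complement. The form $B$ is positive definite there, and $x^\perp$ is bounded on $Y+G$.

*Step 2: a balance inequality.* For $x\in\mathbb A$, define the $G$-periodic functions
$$\chi(x,z)=\mathbf 1_{Y+G}(x-a(z)),\qquad D_x(z)=\chi(x+S(z)-\beta,z)-\chi(x,z).$$
Fix $x$. Choose $u_0\in H$ such that $x+u_0-a(z)\in Y$ for every $z$ with $\chi(x,z)=1$, and let $x'\in x+u_0+H$.

If $\chi(x,z)=1$ and $r(x';z,z')>0$, then Lemma 3, applied to $e[x'-a(z)]$, gives $x'-a(z)+d_{zz'}\in Y$. By (11), $\chi(x+S(z')-\beta,z')=1$. Invariance of $\pi_s$ at $s=s^{(n)}+\gamma_{k_n}x'$ therefore yields
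$$\sum_z\pi_s(z)D_x(z)\ge-o(\gamma_{k_n}).$$
Pass to a subsequence along which $\eta(D)=\lim_n\gamma_{k_n}^{-1}\sum_z\pi_{s^{(n)}}(z)D(z)$ exists in $[-\infty,\infty]$ for every $D\in\{-1,0,1\}^{\mathcal E}$. Put $v(D)=\sum_z\pi_0(z)D(z)S(z)$. Expanding $\pi_s$ by (2), we obtain
$$\eta(D_x)+\langle Bx',v(D_x)\rangle\ge0\qquad\text{for all }x'\in x+u_0+H.\tag{12}$$

*Step 3: averaging.* The group $\mathbb A/G$ is abelian and finitely generated. If $\ell(x)$ is a word length on it, the weights $e^{-\varepsilon\ell(x)}$ are summable for every $\varepsilon>0$. For a bounded function $\varphi$ on $\mathbb A/G$, supported in finitely many translates of $(Y+G)/G$, define $\mathfrak m(\varphi)$ as the limit of
$$\sum_xe^{-\varepsilon\ell(x)}\varphi(x)\Big/\sum_{x\in(Y+G)/G}e^{-\varepsilon\ell(x)}$$
along a fixed ultrafilter as $\varepsilon\to0$. A given translation multiplies the weights by $1+O(\varepsilon)$. Hence these ratios are bounded, and $\mathfrak m$ is linear, positive and translation invariant, with $\mathfrak m(\chi(\cdot,z))=1$.

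For $D\ne0$ let $\mathfrak m_D=\mathfrak m(\mathbf 1\{D_x=D\})$, and let $\mathcal D=\{D\ne0:\mathfrak m_D>0\}$. Translation invariance gives $\sum_{\mathcal D}\mathfrak m_DD=0$. By (12), $\eta>-\infty$ on $\mathcal D$. The quantities whose limits define $\eta$ are linear in $D$, so $\eta$ is finite on $\mathcal D$ and $\sum_{\mathcal D}\mathfrak m_D\eta(D)=0$.

Adding large multiples of $u\in H$ to $x'$ in (12) shows that $\langle Bu,v(D)\rangle\ge0$ on $\mathcal D$. The weighted sum of these numbers is zero, so all of them vanish. When $D_x\in\mathcal D$, we may therefore replace $x'$ by $x^\perp$ in (12).

By Step 1 we can apply $\mathfrak m$ to $x^\perp D_x(z)$, and translation invariance gives $\mathfrak m(x^\perp D_x(z))=-(S(z)-\beta)^\perp$. Averaging (12) and using $\pi_0(S)=0$, we get
$$0\le\mathfrak m\big(\langle Bx^\perp,v(D_x)\rangle\big)=-\sum_z\pi_0(z)\langle BS(z)^\perp,S(z)^\perp\rangle.$$
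Hence every $S(z)$ belongs to $\tilde V$. Since $\Gamma$ is positive definite, $\tilde V=\mathbb R^m$.

*Step 4: conclusion.* We now have $\operatorname{Im}M=MV\subset V$, so $V$ contains an unstable eigenvector. Every point of $V$ is within a bounded distance of $G$. There are therefore $u,u'\in H$ such that $u'-u$ lies in the interior of $\mathcal K$ and $\|u'-u\|>R$.

Since $H\subset Y$, Lemma 3 gives $Q(u)=Q(u')=0$. Thus there are $x_n\to u$ and $x'_n\to u'$ such that both $q(k_n,s^{(n)}+\gamma_{k_n}x_n,o)$ and $q(k_n,s^{(n)}+\gamma_{k_n}x'_n,o)$ tend to zero. This contradicts Lemma 2. □

## A. Appendix

*Proof of Lemma 1.* Write $\gamma=\gamma_k$ and $\zeta=\zeta_k$. Since $s_{k-1}=\gamma(\zeta+c(a_k))/(1-\gamma)$, the conditional law of $b_k$ is $\nu(x)(1+O(\gamma))$. This proves the first claim.

If $b_k=x$, the next parameter is $\theta(x)=\gamma(\zeta+c(x))$, whose norm lies between $\gamma/2$ and $C\gamma$. Thus $\omega_N(|\theta(x)|)=\omega_N(\gamma)+o(1)$ uniformly, and only values $N\in[N_k/3,3N_k]$ occur. For $x'\ne x$,
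$$P(b_k=x,\ a_{k+1}=x'\mid\mathcal G_k)=(1+O(\gamma))\sum_N\omega_N(|\theta(x)|)\,\Psi^N_{\theta(x)}(x,x')^+.$$
All jumps have size $O(1/N_k)$.

Fix $N$. The pairs involving a point outside the grid have total weight $O(\gamma)$, so they contribute $O(\gamma/N)$ to both expectations. Each of the $N$ grid edges has weight $O(\gamma)$, which gives the bound on $E[|d_k|\mid\mathcal G_k]$. This bound also shows that replacing the prefactors by $\omega_N(\gamma)$ changes the mean by $o(\gamma)$.

The two orientations of the edge $\{t_{i-1},t_i\}$ together contribute
$$(c(t_i)-c(t_{i-1}))\big[\Phi_{\theta(t_{i-1})}(t_i)^+-\Phi_{\theta(t_i)}(t_i)^-\big].$$
Since $\Phi_\theta(t)$ is Lipschitz in $\theta$, uniformly in $t$, the bracket equals $\Phi_{\theta(t_i)}(t_i)+O(\gamma/N)$. Furthermore,
$$\Phi_{\theta(t)}(t)=\gamma\big[\langle B(\zeta+c(t)),u(t)\rangle+Kg(\zeta+c(t))\big]+O(\gamma^2).$$
The function $u$ has bounded variation. The sum over $i$ is therefore a Riemann sum equal to $\gamma F(\zeta)+O(\gamma/N+\gamma^2)$. We conclude with $\sum_N\omega_N(\gamma)=1$. □

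*Proof of Lemma 2.* Run two copies of the algorithm. Couple their transitions maximally when the latent states agree, and independently otherwise. Stop both when one leaves the ball $|s|\le\rho$, where $\rho<1$ is small. It suffices to show that this happens with probability at least $1/2$.

Put $\Delta_j=s'_j-s_j$ and $D=\|\Delta_k\|\ge\gamma_k$. Since $\mathcal E$ is finite, the Poisson equation $v_s-P_sv_s=S-T(s)$ has a solution that is Lipschitz in $s$ near zero. Summation by parts, as in [4, 9], gives for $j\in W(k,1)$, up to the stopping time,
$$\Delta_j=\Delta_k+\sum_{i=k}^{j-1}\gamma_{i+1}(h(s'_i)-h(s_i))+\mathcal M_j+O(\gamma_k).\tag{13}$$
Here the martingale $\mathcal M$ is the difference, between the two copies, of the sums of $\gamma_{i+1}(v_{s_i}(z_{i+1})-P_{s_i}v_{s_i}(z_i))$. Its increments have conditional variance at most $C\gamma_k^2(\|\Delta_i\|+\mathbf 1_{z_i\ne z'_i})$.

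Consider the expected meeting time of two independent $P_0$-chains, as a function of $(z_i,z'_i)$. For small $\rho$, its drift is at most $-1/2$ off the diagonal and at most $C\|\Delta_i\|$ on it. Hence
$$E\sum_i\mathbf 1_{z_i\ne z'_i}\le C+C\,E\sum_i\|\Delta_i\|.$$
Let $\mathcal M^*=\max_j\|\mathcal M_j\|$. By (13) and Gronwall's lemma, $\max_j\|\Delta_j\|\le C(D+\mathcal M^*)$. The window contains $O(1/\gamma_k)$ steps, so Doob's inequality gives $E[\mathcal M^{*2}]\le C\gamma_k(D+E\mathcal M^*)$. It follows that $E[\mathcal M^{*2}]\le C\gamma_kD$.

Given $\varepsilon>0$, take $\rho$ small and $k,R$ large. By (13), outside an event of probability $C\gamma_k/(\varepsilon^2D)$, either the copies are stopped, or at the last time $k'$ of the window
$$\|\Delta_{k'}-e^{M-I}\Delta_k\|\le C\varepsilon D.$$
For small enough $\varepsilon$, this implies $\Delta_{k'}\in\mathcal K$ and $\|\Delta_{k'}^+\|\ge b\|\Delta_k^+\|$, with a fixed $b>1$.

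Repeat on successive windows. The exceptional probabilities decrease geometrically, and their sum is at most $C/(\varepsilon^2R)$, which is less than $1/2$ for large $R$. Unbounded growth of $\Delta$ is impossible in the ball, so otherwise the copies are stopped. □

*Proof of Lemma 3.* Given a trapped sequence $(\xi_n)$, put $\varepsilon_n=q(\xi_n)^{1/2}+1/n$. For the algorithm started from $\xi_n$, let $\sigma$ be the first time at which $q>\varepsilon_n$. The maximal inequality gives $P(\sigma<\infty)\le\varepsilon_n$. For large $n$ we have $|s_j|\le\varepsilon_n$ before $\sigma$.

*Assertion 1.* The set $\Lambda$ is closed by definition. Before $\sigma$, the conditional probability of being at $o$ after $n_1$ further steps is bounded below. Hence the total masses of the measures $O_1(\xi_n,\cdot)$ are bounded below for large $n$. The support of any weak limit is nonempty and lies in $\Lambda$.

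Times $j\ge\sigma$ contribute at most $\varepsilon_n$ to $O_1$. So every neighbourhood of a point of $\Lambda$ contains environments $e(j,s)$ with $j$ arbitrarily large and $q(j,s,o)$ arbitrarily small. This proves assertion 1.

*Assertion 2.* Let $\ell$ be the length of the loops, $d=d(w)-d(w')$, and $\mathcal N'$ a neighbourhood of $e[d]$. Choose a neighbourhood $\mathcal N$ of $e$ whose translates by all vectors close to $d$ lie in $\mathcal N'$, and on which the rate of $(z,z')$ is bounded below near $a$. Take a trapped sequence associated with $\mathcal N$, and fix a small $\tau>0$. Below, the positive constants $c,C$ depend on neither $\tau$ nor $n$, and $n$ is large.

Put $X_j=\gamma_j\mathbf 1\{z_j=o,\ e(j,s_j)\in\mathcal N,\ j<\sigma\}$. Subdividing the unit window gives an interval of indices on which $\sum\gamma_j\le\tau$ and $E\sum X_j\ge c\tau$. All sums below are over this interval.

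When $X_j>0$, the next $\ell$ steps follow $w'$ with conditional probability at least $c$, and follow $w$ with conditional probability at least $c\gamma_j$. Let $\xi_j^{w'}$ and $\xi_j^w$ be the states that would result. They are $\mathcal F_j$-measurable, and
$$E\sum_jX_j\mathbf 1\{q(\xi_j^w)>\varepsilon_n\}\le C\sum_jP(j<\sigma\le j+\ell)\le C\ell\varepsilon_n.\tag{14}$$
Let $X'_j$ be $X_j$ times the indicator that $w'$ is followed. Then $E\sum X'_j\ge c\tau$. By Jensen's inequality and the Markov property,
$$c\tau^2\le E\Big(\sum_jX'_j\Big)^2\le2E\sum_jX_j\,O_\tau(\xi_j^{w'},\mathcal N)+o(1),\tag{15}$$
where $o(1)$ accounts for pairs of indices at distance less than $\ell$. Since $\sum X_j\le\tau$, (14) and (15) provide an index $j$ and a realization with
$$X_j>0,\qquad q(\xi_j^w)\le\varepsilon_n,\qquad O_\tau(\xi_j^{w'},\mathcal N)\ge c\tau.$$

Couple maximally the algorithms started from these two states. Both start at $o$, and their statistics differ by $\gamma_j(d+o(1))$. As long as their latent states agree, the difference at time $i$ of the next window of length $\tau$ is $\gamma_i(d+O(\tau)+o(1))$. By **(K2)**, they separate in this window with probability at most $C\tau$. Consequently, for small $\tau$,
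$$O_\tau(\xi_j^w,\mathcal N')\ge c\tau-C\tau^2>0.$$
The states $\xi_j^w$ obtained as $n$ varies form a trapped sequence. Hence $e[d]\in\Lambda$. □
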